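# Eventually feasible stochastic gradient descent for linearly constrained problems via self-tuned barrier amplification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Relaxed barrier methods make stochastic gradient descent applicable to problems with very many linear constraints, since each step reads only one of them. Their existing almost sure theory concerns the minimizer of a regularized problem, which may be neither optimal nor feasible. We let the barrier parameter vanish and prove almost sure convergence to an exact solution, without strong convexity. We then determine the full set of limit points of the constraint values, measured in units of the barrier parameter. This gives a sharp threshold between finitely many and infinitely many infeasible iterates. We also give an amplification rule that uses no problem constants and makes all but finitely many iterates strictly feasible. For strongly convex objectives, its last iterate has objective gap $O(\log k/k)$ almost surely. A tuned version attains $O(m\log k/k)$ with $m$ constraints, and a matching lower bound covers barrier, penalty and random projection steps with arbitrary deterministic step-sizes. Neither strict complementarity nor linear independence of the active constraints is required.

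**AMS subject classifications (2020):** Primary 90C15, 90C25; Secondary 60F10, 62L20, 65K05.

**Keywords:** Linearly constrained optimization, Stochastic gradient descent, Relaxed barrier functions, Eventual feasibility, Erdős–Rényi law

## 1 Introduction

When an optimization problem has a very large number of constraints, projecting onto its feasible set can cost far more than a step of stochastic gradient descent (SGD). A natural remedy is to sample the constraints together with the objective.

This idea underlies random projection methods [15, 21] and stochastic penalty methods [6, 13, 16]. The penalty result closest to ours is that of Nedić and Tatarenko [16]. They prove almost sure convergence to an exact solution and, under strong convexity, an expected rate $O(\log^{\epsilon}k/k)$ for weighted averages. More recent work takes several feasibility steps per iteration [1] or adapts the sampling distribution [14]. Dimitrieski, Cao, and Ebenbauer [4] analyzed SGD with a relaxed logarithmic barrier. Fillali, Addoune, and Zeghdane [7] added a factor that amplifies the barrier at infeasible points. The main theorems of [4, 7] assert almost sure convergence to a regularized minimizer, for strongly convex objectives.

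These results leave open whether a method that reads one constraint per step can converge to a solution and also stop violating the constraints. Finite termination is known for feasibility problems without an objective [12, 18]. Fixed penalties, tuned with problem constants, can give a feasible approximate solution [20]. Achieving both goals is more delicate, because the iterates approach the boundary while the objective gradient keeps pushing them across it.

In this paper, we determine when the relaxed barrier method achieves both. Our contributions are the following:

- **Exact convergence and a sharp feasibility threshold:** Theorem 1 gives convergence to a solution for convex objectives and identifies every limit point of the rescaled constraint values. It yields the critical constant separating eventual strict feasibility from infinitely many violations.

- **Self-tuned amplification:** Theorem 2 obtains exact convergence and eventual strict feasibility without knowledge of any problem constant. Online tuning of the amplification and the convex case were both posed as future work in [7]. To our knowledge, no earlier method with one sampled constraint per step has been shown to have both properties.

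- **Optimal almost sure rate:** Theorems 3 and 4 show that, under strong convexity, the optimal last-iterate rate for this type of method has order $m\log k/k$, and that feasible iterates attain it. The lower bound also applies to methods that allow infeasible iterates.

Our main probabilistic tool is the functional form [2] of the Erdős–Rényi law [5], which Kifer [11] extended to averaging problems. The threshold is a quasipotential in the sense of Freidlin and Wentzell [8], and a critical scale $1/\log k$ is familiar from simulated annealing [9]. Raising a penalty weight after a violation is a classical device [17].

Section 2 describes the method. Section 3 establishes convergence and feasibility, and Section 4 treats rates. Section 5 computes the threshold in an example, and Section 6 concludes.

## 2 The proposed methodology

### 2.1 Problem formulation and assumptions

Write $[m]=\{1,\dots,m\}$ and $z_+=\max(z,0)$. The problem is

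$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x)\quad\text{s.t.}\quad g_j(x):=a_j^Tx+b_j\le0,\qquad j\in[m],\tag{1}$$

where $a_j\ne0$. Its feasible set, solution set and optimal value are $\mathbb X$, $\mathbb X^*$ and $f^*$. A point is *strictly feasible* if every $g_j$ is negative there.

**Assumption 1** (Objective). Each $f_i$ is convex with $L$-Lipschitz gradient, and $\mathbb X^*\neq\emptyset$.

**Assumption 2** (Feasibility). There is a strictly feasible point $\bar x$.

**Assumption 3** (Sampling). The pairs $\xi_k=(i_k,j_k)$, $k\ge1$, are independent and have the uniform distribution $\pi$ on $[n]\times[m]$.

For $x,x'\in\mathbb X^*$, optimality gives $f(x')-f(x)-\nabla f(x)^T(x'-x)\le0$. The corresponding nonnegative quantity therefore vanishes for each $f_i$, which implies $\nabla f_i(x)=\nabla f_i(x')$. Thus $c_i:=\nabla f_i(x^*)$ and $c:=\nabla f(x^*)$ do not depend on $x^*\in\mathbb X^*$. Neither does the dual solution set

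$$Y:=\Big\{y\ge0:\ c+\sum_jy_ja_j=0,\ \ y_jg_j(x^*)=0\text{ for all }j\Big\},$$

which is nonempty, convex and compact by Assumption 2.

Let $\bar y:=\max_{y\in Y}\|y\|_\infty$, and let $P$ be the union of the supports of the elements of $Y$. By convexity, some $y^+\in Y$ has support $P$. Hence

$$c^T(x-x^*)=-\sum_{j\in P}y^+_jg_j(x),\qquad y_j^+>0\ \ (j\in P).\tag{2}$$

### 2.2 Baseline algorithm: Amplified relaxed barrier

The relaxed barrier $B(z,\delta)$ of [4] has derivative $\psi(z/\delta)$ in $z$, where

$$\Psi(z):=\begin{cases}-\log(-z),&z<-1,\\ \frac12\big((z+2)^2-1\big),&z\ge-1,\end{cases}\qquad \psi(z):=\Psi'(z)=\begin{cases}-1/z,&z<-1,\\ z+2,&z\ge-1.\end{cases}$$

The function $\psi$ is positive, strictly increasing and $1$-Lipschitz. The method of [7] multiplies the sampled barrier gradient by

$$A_k:=1+\lambda\tanh\big(g_{j_k}(X_k)_+\big),$$

and $\lambda=0$ gives the method of [4]. Both papers take $\delta_k\to\delta_\infty>0$ and aim at the minimizer $x^*(\delta_\infty)$ of $f+\frac1m\sum_jB(g_j,\delta_\infty)$.

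**Remark 1.** For $\lambda>0$, [7, Theorem 1] needs an additional hypothesis, because the sign argument in its Section 3.3.1 can fail when $x^*(\delta_\infty)$ is infeasible. Take $d=n=m=1$, $f(x)=\frac12(x-4)^2$, $g_1(x)=x$ and $\delta_\infty=1$, so that $x^*(\delta_\infty)=1$. If the iterates converged to $1$, the amplified gradient would converge to $3\lambda\tanh1>0$. This is impossible when the step-sizes have infinite sum. We do not use that theorem.

### 2.3 Self-tuned barrier amplification strategy

We let $\delta_k\to0$ and introduce a gain $\alpha_k\ge1$ that acts on both sides of the boundary. Fix $X_1\in\mathbb R^d$ and $\lambda\ge0$, and iterate

$$X_{k+1}=X_k-\gamma_k\big(\nabla f_{i_k}(X_k)+\alpha_kA_k\psi(Z_{k,j_k})a_{j_k}\big),\qquad Z_{k,j}:=\frac{g_j(X_k)}{\delta_k}.\tag{3}$$

For $\alpha_k\equiv1$, this is exactly the update of [7]. In units of $\delta_k$, the effective step-size is

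$$\eta_k:=\alpha_k\gamma_k/\delta_k.$$

Let $\mathcal F_k:=\sigma(\xi_1,\dots,\xi_{k-1})$ and $\mathbb E_k:=\mathbb E[\,\cdot\,|\mathcal F_k]$.

**Assumption 4** (Parameters). The $\gamma_k>0$ are deterministic, and $\alpha_k\ge1$ and $\delta_k>0$ are $\mathcal F_k$-measurable. Almost surely:

- (a) $\sum_k\gamma_k=\infty$, $\sum_k\gamma_k\alpha_k\delta_k<\infty$ and $\delta_k\to0$;
- (b) $\alpha_k\to\alpha\in[1,\infty]$ and $\eta_k\log k\to\rho\in[0,\infty)$, where the limits may be random;
- (c) $\delta_{k+1}/\delta_k=1+o(\eta_k)$ and $\eta_{k+1}/\eta_k=1+o(\eta_k)$.

For example, the schedules $\gamma_k=0.3k^{-0.8}$ and $\delta_k=5k^{-0.3}$ of [4, 7], with $\delta_\infty$ set to zero, satisfy Assumption 4 with $\alpha=1$ and $\rho=0$.

To define the self-tuned rule, fix $\gamma>0$, $q\in(\frac12,1]$, $\theta\in(0,\frac{2q-1}3)$ and $\alpha_1\ge1$. Say that an *alarm* occurs at time $t$ if $g_{j_t}(X_t)\ge0$. Set

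$$\gamma_k=\gamma k^{-q},\qquad \delta_k=\alpha_k^2\gamma_k\log(k+1),\qquad \alpha_{k+1}=\begin{cases}(1+\theta/k)\alpha_k,&\text{if an alarm occurs in }[k/2,k],\\ \alpha_k,&\text{otherwise.}\end{cases}\tag{4}$$

The rule stores only the gain and the time of the last alarm. It evaluates no additional constraints.

Under (4), $\alpha_k$ is nondecreasing and $O(k^\theta)$. Hence $\delta_k\to0$, and $\gamma_k\alpha_k\delta_k=O(k^{3\theta-2q}\log k)$ is summable. The ratios in (c) are $1+O(1/k)$, while $k\eta_k\to\infty$. Thus Assumption 4 holds with $\rho=1/\alpha$.

## 3 Theoretical framework and convergence analysis

We first prove convergence by a Lyapunov argument. We then magnify the iterates by $1/\delta_k$ and follow each sample path over windows of about $1/\eta_k$ steps.

### 3.1 Preliminaries and Lyapunov function

Put $z_k:=(Z_{k,j_k})_+$, $w_k:=A_k\psi(Z_{k,j_k})$ and $\bar a:=\max_j\|a_j\|$. We have $\psi(z)\le z_++2$ and $z\psi(z)\ge z_+^2-1$. Also $1\le A_k\le1+\lambda$, with $A_k=1$ when $z_k=0$. Therefore, for every $p\in\mathbb X$,

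$$0<w_k\le(1+\lambda)(z_k+2),\qquad w_ka_{j_k}^T(X_k-p)\ge w_kg_{j_k}(X_k)\ge\delta_k(z_k^2-1).\tag{5}$$

**Lemma 1** (One-step inequality). If $\eta_k\le\eta_0:=(2(1+\lambda)\bar a)^{-2}$, then for every $p\in\mathbb X$,

$$\|X_{k+1}-p\|^2\le\|X_k-p\|^2-2\gamma_k\nabla f_{i_k}(X_k)^T(X_k-p)+2\gamma_k^2\|\nabla f_{i_k}(X_k)\|^2-\eta_k\delta_k^2(z_k^2-6).\tag{6}$$

*Proof.* Expand the square, using $\gamma_k\alpha_k=\eta_k\delta_k$ and $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$. By (5), the barrier contributes at most $-2\eta_k\delta_k^2(z_k^2-1)$ to the cross-term. Its contribution to the squared step is at most $4\eta_k^2\delta_k^2(1+\lambda)^2\bar a^2(z_k^2+4)\le\eta_k\delta_k^2(z_k^2+4)$. □

We use the Robbins–Siegmund theorem [19] in the following form. Suppose that nonnegative adapted sequences satisfy $\mathbb E_kV_{k+1}\le(1+r_k)V_k-s_k+t_k$, with $\sum(r_k+t_k)<\infty$ almost surely. Then $V_k$ converges and $\sum s_k<\infty$ almost surely.

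**Lemma 2** (Exact convergence). Under Assumptions 1–4, $X_k$ converges almost surely to a point $X_\infty\in\mathbb X^*$.

*Proof.* Fix $x^*\in\mathbb X^*$ and $y\in Y$, and set $V_k:=\|X_k-x^*\|^2$. Duality gives $\Delta(x):=f(x)-f^*+\sum_jy_jg_j(x)_+\ge0$. Note that $\mathbb E_kz_k^2=\frac1m\sum_j(Z_{k,j})_+^2$. By convexity and Young's inequality,

$$-2\nabla f(X_k)^T(X_k-x^*)\le-2\Delta(X_k)+\delta_k\big(\tfrac12\mathbb E_kz_k^2+2m\|y\|^2\big).$$

Since $\eta_k\delta_k^2=\gamma_k\alpha_k\delta_k\ge\gamma_k\delta_k$, inequality (6) yields, on $\{\eta_k\le\eta_0\}$,

$$\mathbb E_kV_{k+1}\le(1+4L^2\gamma_k^2)V_k-\gamma_k\Big(2\Delta(X_k)+\frac1{2m\delta_k}\sum_jg_j(X_k)_+^2\Big)+C(\gamma_k^2+\gamma_k\alpha_k\delta_k).$$

On $\{\eta_k>\eta_0\}$, add a nonnegative $\mathcal F_k$-measurable term that makes this inequality true. Almost surely, only finitely many such terms are nonzero. Moreover, $\gamma_k\le\eta_k\delta_k\le\alpha_k\delta_k$ for large $k$, so $\sum\gamma_k^2<\infty$.

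By the Robbins–Siegmund theorem, $V_k$ converges. Since $\sum\gamma_k=\infty$, the expression in large parentheses tends to zero along a subsequence. Thus $(X_k)$ is bounded and has a feasible limit point $X_\infty$ with $\Delta(X_\infty)=0$. This point lies in $\mathbb X^*$.

Applying the argument to a countable dense subset of $\mathbb X^*$ shows that, almost surely, $\|X_k-x^*\|$ converges for all $x^*\in\mathbb X^*$ simultaneously. Take $x^*=X_\infty$. □

### 3.2 The rescaled iterates and their control system

Let $\mathcal N:=\operatorname{span}\{a_j:j\in P\}$, and let $\Pi$ be the orthogonal projection onto $\mathcal N$. Note that $c\in\mathcal N$. Define

$$U_k:=\Pi(X_k-x^*)/\delta_k,\qquad \mathcal C:=\{u\in\mathcal N:\ a_j^Tu<0\text{ for all }j\in P\}.$$

Then $a_j^TU_k=Z_{k,j}$ for $j\in P$, so $U_k$ does not depend on the choice of $x^*$.

For $\alpha<\infty$, define on $\mathcal N$ the vector fields and the potential

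$$v_{ij}(u):=\frac{\Pi c_i}{\alpha}+\mathbf 1_{\{j\in P\}}\psi(a_j^Tu)a_j,\qquad W(u):=\frac{c^Tu}{\alpha}+\frac1m\sum_{j\in P}\Psi(a_j^Tu).\tag{7}$$

They satisfy $\sum\pi_{ij}v_{ij}=\nabla W$. We can write $W(u)=\sum_{j\in P}\big(\Psi(a_j^Tu)/m-y_j^+a_j^Tu/\alpha\big)$, where each summand is strictly convex and coercive in $a_j^Tu$. Hence $W$ has a unique stationary point $u^\circ\in\mathcal N$. The numbers $\frac\alpha m\psi(a_j^Tu^\circ)$, $j\in P$, extended by zeros, form an element of $Y$. Since $\psi(0)=2$,

$$2\alpha>m\bar y\quad\Longrightarrow\quad u^\circ\in\mathcal C.\tag{8}$$

A *control* is a measurable function $\nu(s)$ whose values are probability vectors on $[n]\times[m]$. It represents local sampling frequencies. Its *cost* is $\int H(\nu(s))\,ds$, where $H(\nu):=\sum\nu_{ij}\log(\nu_{ij}/\pi_{ij})$. It drives the system

$$\dot u(s)=-\sum_{i,j}\nu_{ij}(s)v_{ij}(u(s)).\tag{9}$$

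The $v_{ij}$ are globally Lipschitz and monotone. For a fixed control, the forward flow of (9) is therefore a nonexpansive homeomorphism of $\mathcal N$.

A point is *reachable at cost $r$* if a control of cost at most $r$ steers $u^\circ$ to it in finite time. Define

$$K_r:=\text{the closure of the set of points reachable at cost }r,$$

$$\rho_*:=\inf\{r\ge0:\ \text{some }u\text{ with }a_j^Tu>0\text{ for some }j\in P\text{ is reachable at cost }r\},$$

with $\inf\emptyset=\infty$. These objects depend only on the problem and on $\alpha$.

We will use the inequalities of Pinsker and Gibbs, the latter for arbitrary real $\varphi_{ij}$:

$$\|\nu-\pi\|_1^2\le2H(\nu),\qquad \sum\nu_{ij}\varphi_{ij}\le H(\nu)+\log\sum\pi_{ij}e^{\varphi_{ij}}.\tag{10}$$

Let $e_\xi$ denote the coordinate vectors of $\mathbb R^{[n]\times[m]}$. The samples preceding time $k$ are counted by

$$S_k(s):=\eta_k\sum_{t=1}^{\lfloor s/\eta_k\rfloor}e_{\xi_{k-t}},\qquad s\ge0.$$

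Assumption 4(c) gives $1/\eta_{k+1}-1/\eta_k\to0$. Hence $1/\eta_k=o(k)$, and $S_k(s)$ is defined for all large $k$. The next two lemmas are proved in Appendices A and B.

**Lemma 3** (Functional Erdős–Rényi law). Almost surely, every subsequence of $(S_k)$ has a locally uniformly convergent subsequence. The limit points are exactly the functions $s\mapsto\int_{-s}^0\nu$, where $\nu$ is a control on $(-\infty,0]$ of cost at most $\rho$. In particular, for every $T>0$,

$$\limsup_k\|S_k(T)-T\pi\|_1\le\sqrt{2T\rho}.\tag{11}$$

**Lemma 4** (Reachable sets). Let $\alpha=\beta m<\infty$.

- (a) If $P\neq[m]$, then for every $\epsilon>0$ all points of some neighborhood of $u^\circ$ in $\mathcal N$ are reachable at cost $\epsilon$.
- (b) If $u^\circ\in\mathcal C$, there are $\rho_0>0$ and a compact set $K\subset\mathcal C$ with $K_{\rho_0}\subseteq K$. Both depend only on $\beta$, $(c_i)$ and $(a_j)_{j\in P}$.

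### 3.3 Bounding the rescaled iterates

Fix a sample path on which Assumption 4 and the conclusions of Lemmas 2 and 3 hold. In this subsection, constants $C$ may depend on the path and on a window parameter $T$, but not on $k$.

By Assumption 4(c), for each fixed $T$,

$$\eta_t/\eta_k\to1\quad\text{and}\quad\delta_t/\delta_k\to1\qquad\text{uniformly for }|t-k|\le T/\eta_k.\tag{12}$$

The gradients $\nabla f_i(X_t)$ are bounded and $\gamma_t\le\eta_t\delta_t$, so (5) gives

$$\|X_{t+1}-X_t\|\le C\eta_t\delta_t(1+z_t).\tag{13}$$

We also use Hoffman's bound [10]: for a consistent finite system of linear inequalities, the distance to its solution set is at most a constant times the largest violation.

#### 3.3.1 Bounding the violation

**Lemma 5.** We have $\sup_{k,j}Z_{k,j}<\infty$. Consequently, $\|X_{k+1}-X_k\|\le C\eta_k\delta_k$.

*Proof.* It suffices to bound $D_k:=\operatorname{dist}(X_k,\mathbb X)/\delta_k$. Choose $T$ with $T/m-\sqrt{2T\rho}>1$. For large $k$, put $\ell:=k-\lfloor T/\eta_k\rfloor$. By (11), each constraint is sampled at least $1/\eta_k$ times in $[\ell,k)$.

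Let $p$ be the projection of $X_\ell$ onto $\mathbb X$, and set

$$r_t:=\|X_t-p\|/\delta_\ell,\qquad \mathcal E:=\eta_k\sum_{t=\ell}^{k-1}z_t^2.$$

By (6) and (12),

$$r_{t+1}^2\le r_t^2+C\eta_k(1+r_t)-\tfrac12\eta_kz_t^2,\qquad \ell\le t<k.$$

Summation shows that $r:=\max_{\ell\le t\le k}r_t$ satisfies $r^2\le D_\ell^2+C(1+r)$, so $r\le D_\ell+C$. Summing again gives

$$r_k^2\le D_\ell^2+C(1+D_\ell)-\mathcal E/2.\tag{14}$$

We next bound $\mathcal E$ from below. By (13) and the Cauchy–Schwarz inequality, $\|X_t-X_\ell\|\le C\delta_\ell(1+\sqrt{\mathcal E})$ throughout the window. For each $j$, one of the times $t$ at which $j$ is sampled has $z_t\le\sqrt{\mathcal E}$. Comparing $g_j(X_\ell)$ with $g_j(X_t)$ gives $Z_{\ell,j}\le C(1+\sqrt{\mathcal E})$.

Hoffman's bound now yields $D_\ell\le C(1+\sqrt{\mathcal E})$. Thus $\mathcal E\ge4\epsilon D_\ell^2-C$ for some $\epsilon\in(0,\frac14)$ independent of $k$. Insert this into (14) and use $D_k\le r_k\delta_\ell/\delta_k$. For all large $k$,

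$$D_k^2\le(1-\epsilon)D_\ell^2+C.$$

Since $\ell<k$, strong induction shows that $(D_k)$ is bounded. The second claim follows from (13). □

#### 3.3.2 Bounding the slack

**Lemma 6.** If $\alpha<\infty$, then $(U_k)$ is bounded.

*Proof.* Consider the polyhedron $F:=\{x\in\mathbb X:c^T(x-x^*)\le0\}$, and let $d_k:=\operatorname{dist}(X_k,F)$. By (2), every $x\in F$ satisfies $c^T(x-x^*)=0$ and $g_j(x)=0$ for $j\in P$. Hence $\|U_k\|\le d_k/\delta_k$.

By (2) and Lemma 5, $c^T(X_k-x^*)\ge-C\delta_k$. Hoffman's bound for $F$ and Lemma 5 then give $h>0$ such that

$$c^T(X_k-x^*)\ge hd_k-C\delta_k.\tag{15}$$

Put $\ell:=k-\lfloor T/\eta_k\rfloor$ and $\Gamma:=\sum_{t=\ell}^{k-1}\gamma_t$. On this window $\gamma_t\sim\eta_k\delta_k/\alpha$, so $\Gamma\sim T\delta_k/\alpha$. Since $\nabla f_i(X_t)\to c_i$, (11) allows us to fix $T$ so large that, for all large $k$,

$$\Big\|\sum_{t=\ell}^{k-1}\gamma_t\nabla f_{i_t}(X_t)-\Gamma c\Big\|\le h\Gamma/2.$$

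Sum (6) over the window, with $p$ the projection of $X_\ell$ onto $F$. Lemma 5 gives $\|X_t-X_\ell\|\le C\delta_k$, so replacing $X_t-p$ by $X_\ell-p$ in the cross-terms costs at most $C\delta_k^2$. Using (15), we obtain

$$d_k^2\le d_\ell^2-2\Gamma(hd_\ell-C\delta_k)+h\Gamma d_\ell+C\delta_k^2\le d_\ell^2-h\Gamma d_\ell+C\delta_k^2.$$

For a sufficiently large constant $M$, the condition $d_\ell\ge M\delta_k$ therefore implies $d_k\le d_\ell-h\Gamma/4$. Otherwise $d_k\le M'\delta_k$, for another constant $M'$.

Let $\tilde d_k:=d_k-M'\delta_k$. Since $|\delta_k-\delta_\ell|=o(\Gamma)$, there is $k_0$ such that $\tilde d_k\le\max\{0,\tilde d_\ell-h\Gamma/8\}$ for $k\ge k_0$. Iterating backward gives

$$\tilde d_k\le\max\Big\{0,\ C-\frac h8\sum_{t=k_0}^{k-1}\gamma_t\Big\}.$$

The right-hand side is zero for large $k$. □

### 3.4 Main convergence result

**Theorem 1** (Almost sure convergence and feasibility threshold). Consider (3) with any $\lambda\ge0$, under Assumptions 1–4. The following statements hold with probability one.

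1. $X_k$ converges to a solution of (1).
2. If $\alpha=\infty$, then $Z_{k,j}\to-\infty$ for every $j$.
3. If $\alpha<\infty$, then $Z_{k,j}\to-\infty$ for every $j\notin P$. The sequence $(U_k)$ is bounded, and its set of limit points is exactly $K_\rho$.
4. Let $\alpha<\infty$ and $P\ne[m]$. If $\rho<\rho_*$, all but finitely many iterates are strictly feasible. If $\rho>\rho_*$, infinitely many iterates are infeasible. Moreover, $\rho_*>0$ if and only if $u^\circ\in\mathcal C$, which holds whenever $2\alpha>m\bar y$.

The condition $P\ne[m]$ holds as soon as one constraint is inactive at some solution. When $0<\rho_*<\infty$, part 4 identifies the critical barrier parameter as $\delta_k=(\alpha/\rho_*)\gamma_k\log k$.

*Proof.* Part 1 is Lemma 2. For the other parts, we work on the sample path fixed in Section 3.3.

**Step 1: Extracting a limit trajectory.** Take any subsequence of indices $k$. By Lemmas 3 and 5, we may refine it so that $S_k$ converges, with a control $\nu$ of cost at most $\rho$, and each $Z_{k,j}$ converges in $[-\infty,\infty)$.

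Let $Q$ be the set of $j$ for which this limit is finite. Since $\delta_k\to0$, we have $g_j(X_\infty)=0$ for $j\in Q$. If $\alpha<\infty$, Lemma 6 gives $P\subseteq Q$. Define $\mathcal N_Q$, $\Pi_Q$, $v^Q_{ij}$ and $W_Q$ as in Section 3.2, with $Q$ in place of $P$ and $1/\infty=0$. For $s\le0$, set

$$u_k(s):=\Pi_Q(X_t-X_\infty)/\delta_k,\qquad t=k-\lfloor|s|/\eta_k\rfloor.$$

For $j\in Q$ we have $a_j^Tu_k(s)=Z_{t,j}\delta_t/\delta_k$, so $u_k(0)$ converges. On bounded intervals, the jumps of $u_k$ are $\eta_k$ apart and have size $O(\eta_k)$, by Lemma 5. The Arzelà–Ascoli theorem gives a further subsequence along which $u_k$ converges locally uniformly to a Lipschitz function $u:(-\infty,0]\to\mathcal N_Q$.

For $j\notin Q$, the same step bound shows that $Z_{t,j}\to-\infty$, and hence $\psi(Z_{t,j})\to0$, uniformly for bounded $s$. Also $A_t\to1$ and $\nabla f_i(X_t)\to c_i$. By (3) and (12),

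$$\Pi_Q(X_{t+1}-X_t)/\delta_k=-\eta_k\big(v^Q_{\xi_t}(u(s))+o(1)\big),$$

uniformly for bounded $s$. The measures $dS_k$ converge weakly on bounded intervals, and each $v^Q_{ij}(u(\cdot))$ is continuous. Summing over $t$ and passing to the limit therefore gives

$$\dot u=-\sum_{i,j}\nu_{ij}v_{ij}^Q(u)\qquad\text{a.e. on }(-\infty,0].$$

**Step 2: Identifying its remote past.** By Lemma 5, the functions $a_j^Tu(s)$, $j\in Q$, are bounded above on $(-\infty,0]$. Hence all $v^Q_{ij}(u(s))$ are bounded. The term $c^Tu(s)/\alpha$ is also bounded: it vanishes if $\alpha=\infty$, and otherwise Lemma 6 applies. By (10) and Young's inequality,

$$\frac d{ds}W_Q(u)\le-\|\nabla W_Q(u)\|^2+C\|\nabla W_Q(u)\|\,\|\nu-\pi\|_1\le-\tfrac12\|\nabla W_Q(u)\|^2+C^2H(\nu).$$

Integration yields

$$W_Q(u(s))\ge W_Q(u(0))-C^2\rho+\frac12\int_s^0\|\nabla W_Q(u)\|^2.\tag{16}$$

Every summand of $W_Q(u(s))$ is bounded above. By (16), every summand is then bounded below, and $\int_{-\infty}^0\|\nabla W_Q(u)\|^2<\infty$. Since $\Psi(z)\to-\infty$ as $z\to-\infty$, the trajectory $u$ is bounded. Thus there are $s_l\to-\infty$ with $u(s_l)\to\bar u$ and $\nabla W_Q(\bar u)=0$, that is,

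$$\frac c\alpha+\frac1m\sum_{j\in Q}\psi(a_j^T\bar u)a_j=0.\tag{17}$$

If $\alpha=\infty$, take the inner product of (17) with $\bar x-X_\infty$. Since $a_j^T(\bar x-X_\infty)=g_j(\bar x)<0$ for $j\in Q$, we get $Q=\emptyset$.

If $\alpha<\infty$, then (17) exhibits an element of $Y$ with support $Q$. Hence $Q\subseteq P$, and so $Q=P$ and $\bar u=u^\circ$.

The initial subsequence was arbitrary. This proves part 2 and the first claim of part 3. From now on, $\alpha<\infty$.

**Step 3: Determining the limit points.** Any limit point of $(U_k)$ equals $u(0)$ for a trajectory as above. Start (9) at $u^\circ$ at time $s_l$, with the same control. By nonexpansiveness, its endpoint at time $0$ is within $\|u(s_l)-u^\circ\|$ of $u(0)$. Letting $l\to\infty$ gives $u(0)\in K_\rho$.

Conversely, suppose that a control on $[-T,0]$ of cost at most $\rho$ steers $u^\circ$ to $u'$. Extend the control by $\pi$, and its trajectory by $u^\circ$, to times before $-T$. By Lemma 3, some subsequence of $(S_k)$ realizes the extended control. Steps 1 and 2 give a solution $u$ with this control such that $u(0)$ is a limit point of $(U_k)$. Moreover,

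$$\|u(0)-u'\|\le\|u(s_l)-u^\circ\|\to0.$$

So $u'$ is a limit point. The set of limit points is closed, which completes part 3.

**Step 4: The threshold.** If $\rho>\rho_*$, then $K_\rho$ contains a point with $a_j^Tu>0$ for some $j\in P$. By part 3, $g_j(X_k)>0$ infinitely often.

Now let $\rho<\rho_*$ and $0<\epsilon<\rho_*-\rho$. Let $u(0)$ be any limit point of $(U_k)$, with $u$ as above. By Lemma 4(a), a neighborhood of $u(s_l)$ is reachable at cost $\epsilon$ when $l$ is large. The flow from $s_l$ to $0$ is a homeomorphism, so a neighborhood of $u(0)$ is reachable at cost $\rho+\epsilon<\rho_*$.

Each nonzero linear form $u\mapsto a_j^Tu$, $j\in P$, is thus nonpositive on that neighborhood. Hence $u(0)\in\mathcal C$. Together with part 3, this gives $\limsup_kZ_{k,j}<0$ for every $j$.

Finally, if $u^\circ\in\mathcal C$, then $\rho_*\ge\rho_0>0$ by Lemma 4(b). Otherwise $\rho_*=0$ by Lemma 4(a). The sufficient condition is (8). □

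**Remark 2.** Neither $K_\rho$ nor $\rho_*$ depends on $\lambda$. Suppose that $\alpha_k\equiv1$, as in [7], and that every $y\in Y$ has an entry larger than $2/m$. Then $a_j^Tu^\circ>0$ for some $j\in P$. Since $u^\circ\in K_\rho$, infinitely many iterates are infeasible, however large $\lambda$ is. This is the reason for introducing the gain $\alpha_k$.

**Theorem 2** (Feasibility without problem constants). Under Assumptions 1–3, consider (3) with the rule (4). Almost surely, $X_k$ converges to a solution of (1), $\alpha_k$ is eventually constant, and all but finitely many iterates are strictly feasible.

*Proof.* Assumption 4 was verified in Section 2.3, so Theorem 1 applies. An alarm at time $t$ gives $\alpha_{2t+1}\ge(1+\theta/2)\alpha_t$. Infinitely many alarms would therefore force $\alpha=\infty$. But part 2 of Theorem 1 would then exclude all sufficiently late alarms. Hence there are almost surely finitely many alarms, and $\alpha_k$ is eventually constant.

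By Lévy's conditional Borel–Cantelli lemma, $\sum_k\mathbb P(\text{alarm at }k\mid\mathcal F_k)<\infty$ almost surely. The $k$th term is at least $1/m$ whenever $X_k$ is not strictly feasible, so this happens only finitely often. □

## 4 Convergence rate analysis: Matching almost sure bounds

### 4.1 The upper bound

**Theorem 3** (Rate of the feasible last iterate). Let Assumptions 1–3 hold, let $f$ be $\mu$-strongly convex, and let $\gamma_k=\gamma/k$ with $2\gamma\mu>1$.

1. Under the rule (4) with $q=1$, almost surely, $X_k$ is strictly feasible for large $k$ and
$$\frac\mu2\|X_k-x^*\|^2\le f(X_k)-f^*=O\Big(\frac{\log k}k\Big).$$
2. Let $\alpha_k\equiv\beta m\ge1$ with $\beta>\bar y/2$. Let $\delta_k=\beta m\gamma_k\log(k+1)/\rho$, where $0<\rho\le\rho_0$ and $\rho_0$ is given by Lemma 4(b). Almost surely, $X_k$ is strictly feasible for large $k$ and
$$\limsup_k\frac k{\log k}\big(f(X_k)-f^*\big)\le C_*m.$$
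The constant $C_*$ depends only on $\beta$, $\gamma$, $\rho$, the $f_i$ and the constraints active at $x^*$.

*Proof.* Eventual strict feasibility follows from Theorem 2 in part 1. In part 2, it follows from (8), Lemma 4(b) and part 3 of Theorem 1. The left inequality in part 1 holds at every feasible point, by strong convexity.

In both cases $\alpha<\infty$ and $\rho>0$ almost surely, so $\delta_k\sim(\alpha\gamma/\rho)\log k/k$. Let $J$ be the active set at $x^*$, let $V_k:=\|X_k-x^*\|^2$, and let $M:=\max_{u\in K_\rho}|c^Tu|$. Theorem 1 gives

$$|c^T(X_k-x^*)|\le(M+o(1))\delta_k.\tag{18}$$

**Step 1: A pathwise recurrence.** Define

$$\zeta_k:=\big(\nabla f(X_k)-\nabla f_{i_k}(X_k)\big)^T(X_k-x^*)\,\mathbf 1_{\{V_k\le1\}}.$$

Then $\mathbb E_k\zeta_k=0$ and $|\zeta_k|\le\sigma\sqrt{V_k}$, where $\sigma:=2L+2\max_i\|c_i\|$. The terms in the expansion of $V_{k+1}$ obey the following bounds.

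- Strong convexity and (18) give $\nabla f(X_k)^T(X_k-x^*)\ge\mu V_k-(M+o(1))\delta_k$.
- If $j_k\in J$, then $-w_ka_{j_k}^T(X_k-x^*)\le\delta_k$ by (5). If $j_k\notin J$, then $w_k=O(\delta_k)$, so this term is $o(\delta_k)$.
- Lemma 5 gives $\|X_{k+1}-X_k\|^2=O(\gamma_k^2)=o(\gamma_k\delta_k)$.

Fix $r\in(1,2\gamma\mu)$ and put $\epsilon:=2\gamma\mu-r$. Convexity of $t\mapsto t^r$ gives $k^r(1-2\gamma\mu/k)\le(k-1)^r-\epsilon k^{r-1}$. Hence, for large $k$,

$$k^rV_{k+1}\le(k-1)^rV_k+k^{r-1}(2\gamma\zeta_k-\epsilon V_k)+2\gamma k^{r-1}\delta_k\big(M+\alpha\mathbf 1_{\{j_k\in J\}}+o(1)\big).\tag{19}$$

**Step 2: Bounding the noise.** Set

$$\Sigma_N:=\sum_{k\le N}k^{r-1}(2\gamma\zeta_k-\epsilon V_k),\qquad \vartheta_N:=\frac{\epsilon}{2\gamma^2\sigma^2N^{r-1}}.$$

Hoeffding's lemma gives $\mathbb E_ke^{s\zeta_k}\le e^{s^2\sigma^2V_k/2}$. Successive conditioning then yields $\mathbb Ee^{\vartheta_N\Sigma_N}\le1$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $\Sigma_N\le2\log N/\vartheta_N$ for all large $N$.

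**Step 3: Solving the recurrence.** Kolmogorov's strong law gives

$$\sum_{k\le N}k^{r-2}\mathbf 1_{\{j_k\in J\}}=\Big(\frac{|J|}m+o(1)\Big)\frac{N^{r-1}}{r-1}.$$

Sum (19), use $\log k\le\log N$, and divide by $N^{r-1}\log N$. This gives

$$\limsup_k\frac{kV_k}{\log k}\le\frac{4\gamma^2\sigma^2}\epsilon+\frac{2\gamma^2\alpha}{\rho(r-1)}\Big(M+\frac{\alpha|J|}m\Big).$$

Smoothness and (18) give $f(X_k)-f^*\le(M+o(1))\delta_k+\frac L2V_k$, which proves part 1. In part 2, $\alpha=\beta m$, and Lemma 4(b) bounds $M$ by $\max_{u\in K}|c^Tu|$, independently of $m$. □

### 4.2 The lower bound

Consider any iteration of the form

$$X_{k+1}=X_k-\gamma_k\nabla f_{i_k}(X_k)-s_ka_{j_k},\tag{20}$$

where the $s_k\ge0$ are arbitrary random variables. This class contains (3) with every amplification rule and the Huber penalty method of [16]. It also contains a gradient step followed by a projection onto the sampled half-space, as in [21].

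**Theorem 4** (Optimality). Let $m\ge2$, and let $(\gamma_k)$ be any deterministic nonnegative sequence. Choose $h\in[1,2]$ with $h\gamma_k\ne1$ for all $k$. For $x=(x',x'')\in\mathbb R^2$ and $n=1$, let

$$f(x)=\tfrac12(x'-1)^2+\tfrac h2(x'')^2,\qquad g_1(x)=x',\qquad g_j(x)=-x'-j\quad(2\le j\le m).$$

Under Assumption 3, every iteration (20) started at $(0,1)$ satisfies

$$\limsup_k\frac k{\log k}\Big(|f(X_k)-f^*|+\operatorname{dist}(X_k,\mathbb X)\Big)\ge\frac{m-1}{50}\qquad\text{almost surely.}$$

*Proof.* Here $x^*=0$ and $f(x)-f^*=-x'+\frac12(x')^2+\frac h2(x'')^2$. Since $\operatorname{dist}(x,\mathbb X)\ge(x')_+$, the error in parentheses is at least $\max\{|X_k'|,\frac12(X_k'')^2\}$.

Put $b:=(m-1)/50$. Suppose that, on an event $\Omega_0$ of positive probability, the error is smaller than $b\log k/k$ for all large $k$.

**Step 1: Intervals that miss the active constraint.** Let $B_r$ be the integer interval $[2^r,2^{r+1})$, and let $\tau_r:=4b\,2^{-r}\log(2^r)$. Call an interval $I\subseteq B_r$ *heavy* if $\sum_{t\in I}\gamma_t\ge\tau_r$.

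If $j_t\ne1$ and $X_t'\le\frac12$, then $X_{t+1}'\ge X_t'+\gamma_t/2$. On $\Omega_0$, for large $r$, we have $|X_t'|<\tau_r/4\le\frac12$ for all $t\ge2^r$. Thus, on $\Omega_0$, constraint $1$ is sampled in all but finitely many heavy intervals. By the second Borel–Cantelli lemma, every deterministic family of disjoint heavy intervals must satisfy

$$\sum_I(1-1/m)^{|I|}<\infty.\tag{21}$$

Applying this to singletons shows that $\gamma_t<\tau_r$ on $B_r$ for large $r$. In particular, $\gamma_t\to0$.

**Step 2: A lower bound on the step-sizes.** The second coordinate $X_k''=\prod_{t<k}(1-h\gamma_t)$ is deterministic and nonzero, and $|X_k''|\le k^{-1/2+o(1)}$. Taking logarithms and using $h\le2$ gives $\sum_{t<k}\gamma_t\ge(\frac14-o(1))\log k$. Since $\frac14\log2>\frac16$, infinitely many $r$ satisfy $\sum_{t\in B_r}\gamma_t\ge\frac16$.

**Step 3: The contradiction.** For such an $r$, cut $B_r$ from left to right into shortest heavy intervals. For large $r$, each has step-size sum below $2\tau_r$, and the remainder has sum below $\tau_r$. Their number therefore satisfies

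$$M_r\ge\frac1{12\tau_r}-1=(1-o(1))\frac{2^r}{48\,b\,r\log2}.$$

Their total length is at most $2^r$, and $1-1/m\ge e^{-1/(m-1)}$. By Jensen's inequality, they contribute to (21) at least

$$M_r\exp\Big(-\frac{2^r}{(m-1)M_r}\Big)\ge M_r\,2^{-(0.96+o(1))r}\to\infty.$$

This contradicts (21). □

In this family, only the inactive constraints change with $m$. Hence part 2 of Theorem 3 is optimal in both $k$ and $m$ within the class (20). This is consistent with the smaller rates known in expectation or for averaged iterates, since Theorem 4 concerns the last iterate along the whole sample path.

## 5 An example: The threshold for one active constraint

Let $m\ge2$, $P=\{1\}$ and $\|a_1\|=1$, and let $y_1>0$ be the multiplier. In the coordinate $z=a_1^Tu$, the fields are $v_{ij}(z)=a_1^Tc_i/\alpha+\mathbf 1_{\{j=1\}}\psi(z)$. The equilibrium is $z^\circ=\psi^{-1}(my_1/\alpha)$, so $\rho_*>0$ exactly when $2\alpha>my_1$. In that case,

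$$\rho_*=\int_{z^\circ}^0\vartheta(z)\,dz,\tag{22}$$

where $\vartheta(z)$ is the positive root of

$$\Big(\frac1n\sum_{i=1}^ne^{-\vartheta a_1^Tc_i/\alpha}\Big)\Big(1-\frac1m+\frac1me^{-\vartheta\psi(z)}\Big)=1.$$

To prove (22), write the left-hand side as $G_z(\vartheta)=\sum\pi_{ij}e^{-\vartheta v_{ij}(z)}$. For $z>z^\circ$, this strictly convex function equals $1$ at $0$, has negative slope there, and tends to infinity. So the positive root is unique and continuous in $z$, and it tends to $0$ as $z\downarrow z^\circ$. Set $\vartheta(z)=0$ for $z\le z^\circ$.

By (10), every controlled path satisfies $\vartheta(z)\dot z\le H(\nu)$. Integration gives the lower bound in (22). For $z>z^\circ$, the feedback $\nu_{ij}=\pi_{ij}e^{-\vartheta(z)v_{ij}(z)}$ attains equality and has $\dot z=G_z'(\vartheta(z))>0$. Lemma 4(a) lets us move just to the right of $z^\circ$ at arbitrarily small cost. Following the feedback until just beyond $0$ gives the upper bound.

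## 6 Conclusion

With a vanishing barrier parameter, amplified relaxed barrier SGD converges to an exact solution. Whether its violations eventually stop is decided, away from the critical case, by comparing $\lim\alpha_k\gamma_k\log k/\delta_k$ with $\rho_*$. The rule (4) stops them without knowing $\rho_*$ or the multipliers. Under strong convexity, it also attains the almost sure order $\log k/k$, which is optimal in the class (20).

### Future work

- **Finite-time bounds:** Our results are asymptotic. They do not bound the last infeasible time, and the constant in part 1 of Theorem 3 depends on the random final gain.
- **The critical case:** At $\rho=\rho_*$, part 4 of Theorem 1 does not decide eventual feasibility.
- **Other sampling schemes:** Theorem 4 does not cover momentum, stored constraints or the adaptive sampling of [14]. These might remove the logarithm.

## A Proof of the sampling law (Lemma 3)

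The result is a version of the law in [2]. We include the standard argument, since we need it for random $\eta_k$.

Let $\ell_k:=\lceil\log k\rceil$ and $R_k(s):=\ell_k^{-1}\sum_{1\le t\le s\ell_k}e_{\xi_{k-t}}$. Both $R_k$ and $S_k$ vanish at $0$ and are within $o(1)$ of $1$-Lipschitz functions. This gives the compactness claim.

For an integer $T$, let $I_T(R):=\int_0^TH(\dot R)$ if $R$ is absolutely continuous, $R(0)=0$ and $\dot R$ is a probability vector almost everywhere. Let $I_T(R):=\infty$ otherwise. Mogulskii's theorem [3, Theorem 5.1.2] states that $I_T$ has compact sublevel sets in the supremum norm on $[0,T]$, and that

$$\limsup_k\frac{\log\mathbb P(R_k\in F)}{\log k}\le-\inf_FI_T,\qquad \liminf_k\frac{\log\mathbb P(R_k\in G)}{\log k}\ge-\inf_GI_T$$

for closed sets $F$ and open sets $G$.

**Step 1: Limit points of $(R_k)$ have cost at most one.** For $\epsilon>0$, the paths at distance at least $\epsilon$ from $\{I_T\le1\}$ form a closed set. By compactness of the sublevel sets, $\inf I_T>1$ on this set. The corresponding probabilities are summable. Apply the Borel–Cantelli lemma for all integer $T$ and rational $\epsilon$.

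**Step 2: Every such path is a limit point.** Let $R$ have total cost $\kappa<1$, and choose $r>1$ with $r\kappa<1$. Fix $T$ and $\epsilon$. Along $k=\lfloor l^r\rfloor$, the windows of length $T\ell_k$ are eventually disjoint. The events $\{\sup_{[0,T]}\|R_k-R\|<\epsilon\}$ are then independent and have probabilities at least $l^{-r\kappa-o(1)}$. Almost surely, infinitely many occur.

Paths of cost below one are dense among paths of cost at most one, as is seen by mixing the control with $\pi$. Applying the argument to a countable dense family proves the claim.

**Step 3: Changing the scale.** This step is deterministic. If $\rho>0$, then $S_k(s)=\rho_kR_k(s/\rho_k)$ with $\rho_k:=\eta_k\ell_k\to\rho$. The map $R\mapsto\rho R(\cdot/\rho)$ multiplies costs by $\rho$, which gives the result.

If $\rho=0$, use Step 1, (10) and the Cauchy–Schwarz inequality to obtain $\limsup_t\|R_t(T)/T-\pi\|_1\le\sqrt{2/T}$. Working backward from $k$, divide the window defining $S_k(s)$ into blocks $[t-T\ell_t,t)$. The remainder has weight at most $T\ell_k\eta_k\to0$. Hence $\limsup_k\|S_k(s)-s\pi\|_1\le s\sqrt{2/T}$ for every $T$. Thus $S_k(s)\to s\pi$, which is the only path of cost zero.

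In both cases, (11) follows from (10) and the Cauchy–Schwarz inequality. □

## B Proof of the properties of the reachable sets (Lemma 4)

### B.1 Local controllability

Choose $j_0\notin P$. For small $w\in\mathcal N$, let $u(s):=u^\circ+sw$, $0\le s\le1$. The vectors $a_j$, $j\in P$, span $\mathcal N$, the function $\psi$ is positive, and $\nabla W(u(s))=O(\|w\|)$. There are therefore continuous functions $\omega_j(s)=O(\|w\|)$, $j\in P$, such that

$$\sum_{j\in P}\omega_j(s)\psi(a_j^Tu(s))a_j=-w-\nabla W(u(s)).$$

Put $\omega_{j_0}:=-\sum_{j\in P}\omega_j$, and $\omega_j:=0$ for the remaining indices. For small $w$, $\nu_{ij}:=(1/m+\omega_j)/n$ is a control under which $u$ solves (9). Its cost tends to zero as $w\to0$. This proves (a).

### B.2 A bound uniform in the number of constraints

The function $\Phi:=m(W-W(u^\circ))$ equals $c^Tu/\beta+\sum_{j\in P}\Psi(a_j^Tu)$ minus its minimum. It is thus independent of $m$. Since $u^\circ\in\mathcal C$, we can choose $\kappa>0$ such that the compact set $K:=\{\Phi\le\kappa\}$ lies in $\mathcal C$.

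On $K$, with $C$ depending only on the data listed in (b),

$$\|\nabla\Phi\|\le C,\qquad\|v_{ij}\|\le C,\qquad\sum\pi_{ij}\|v_{ij}\|^2\le\frac Cm,\qquad\sum\pi_{ij}v_{ij}=\frac{\nabla\Phi}m.$$

Let $\vartheta:=\min\{C^{-1},C^{-2}\}$. The inequality $e^x\le1+x+x^2$, valid for $|x|\le1$, gives

$$\sum\pi_{ij}e^{-\vartheta\nabla\Phi^Tv_{ij}}\le1-\frac{\vartheta(1-C\vartheta)}m\|\nabla\Phi\|^2\le1\qquad\text{on }K.$$

By (10), every controlled path satisfies $\vartheta\frac d{ds}\Phi(u)\le H(\nu)$ while it stays in $K$. A path from $u^\circ$ therefore needs cost at least $\vartheta\kappa$ to reach the level $\Phi=\kappa$. Taking $\rho_0:=\vartheta\kappa/2$ proves (b). □
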